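\documentclass[11pt]{article}
\usepackage[T1]{fontenc}
\usepackage{lmodern,geometry,amsmath,amssymb,amsthm}
\usepackage[colorlinks=true,allcolors=blue]{hyperref}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{definition}[theorem]{Definition}
\newcommand{\eps}{\varepsilon}
\newcommand{\dtv}{\mathrm{d_{TV}}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\CC}{\mathbb{C}}
\newcommand{\RR}{\mathbb{R}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\SU}{\mathrm{SU}}
\newcommand{\UU}{\mathrm{U}}
\newcommand{\cS}{\mathcal{S}}
\newcommand{\cD}{\mathcal{D}}
\newcommand{\ket}[1]{|#1\rangle}
\newcommand{\vev}[1]{\langle #1\rangle}

\title{The worst-case distance from Porter-Thomas of\\
high-order designs with a Haar random final layer}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Sen and Hunter-Jones showed that an output probability of a brickwork circuit
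forming a sufficiently accurate $k$-design is within $O(\sqrt{\log(k)/k})$ of
the Porter-Thomas distribution in total variation. Their argument uses the
design property and the Haar random gates at the end of the circuit. We study
the best bound that these two ingredients can give. For a $k$-design on $n$
qubits followed by a fixed positive number of Haar random brickwork layers, with
$n^{1+\delta}\le k\le 2^n$ and $\delta>0$ fixed, the worst-case distance is
$k^{-\Theta(n)}$. For one layer and superpolynomial $k\le2^n$, it is
$k^{-(3/4+o(1))n}$. The lower bounds are attained by exact designs, built from a
singularity that the largest overlap of a state with a shallow circuit creates.
We also show that an exact $2$-design followed by one layer is already within
$O(e^{-n^c})$ of Porter-Thomas for some $c>0$. At such low orders our upper and
lower bounds do not match.
\end{abstract}

\section{Introduction}

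The benchmarks used in random circuit sampling are calibrated against the
Porter-Thomas distribution, which is the law of an output probability
$p_U(b)=|\vev{b|U|0^n}|^2$ when $U$ is Haar random \cite{boixo}. Efficient
circuits are not Haar random, but they can form $k$-designs and so reproduce the
first $k$ moments of this law. Moments alone give no bound in total variation
(TV) distance, since a design may have finite support.

Sen and Hunter-Jones \cite{SH} get around this by using the continuous
randomness in the gates. They prove that a brickwork circuit on $n$ qubits which
is a $d^{-k}$-approximate $k$-design, where $d=2^n$, has TV distance
$O(\sqrt{\log(k)/k})$ from Porter-Thomas. Distance $n^{-s}$ then calls for
$k=\Theta(n^{2s}\log n)$. Their proof uses the ensemble only through its design
property and its last two layers. This suggests the following question.
\begin{center}
\emph{How far from Porter-Thomas can a $k$-design be\\
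after Haar random local gates are appended to it?}
\end{center}

A \emph{Haar layer} is a tensor product $V$ of independent Haar random gates
that covers every qubit. We allow single-qubit gates, in which case we put
$m=n$, or two-qubit gates as in a brickwork layer, in which case we put
$m=3n/2$. Thus $m$ is the complex dimension of the manifold of states that the
layer prepares from $\ket{0^n}$. Let $P$ be the law of $p_U(b)$ and let $Q$ be
its law under the Haar measure. Define $\Delta(n,k)$ as the supremum of
$\dtv(P,Q)$ over all $U=VW$ with $W$ an exact unitary $k$-design independent of
$V$. Our main result is the following.

\begin{theorem}\label{thm:main}
There is an absolute constant $C$ such that, for $n\ge2$ and
$Cn\log n\le k\le 2^n$,
\begin{equation}\label{eq:main}
 k^{-m/2}\,e^{-Cn(\log n+\sqrt{\log k})}\;\le\;\Delta(n,k)\;\le\;
 \Big(\frac{Cn}{k}\Big)^{m/2}.
\end{equation}
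The upper bound holds for all $1\le k\le2^n$, and only requires $U=VW$ to be a
$d^{-k}$-approximate $k$-design. In particular, if $k\le2^n$ and
$\log k/\log n\to\infty$, then $\Delta(n,k)$ equals $k^{-(3/4+o(1))n}$ for a
brickwork layer and $k^{-(1/2+o(1))n}$ for a single-qubit layer.
\end{theorem}

So the exponent $1/2$ in \cite{SH} can be raised to a multiple of $n$, under the
same hypotheses, once $n^{1+\delta}\le k\le 2^n$. The next theorem limits what
further gates can add.

\begin{theorem}\label{thm:gates}
There is an absolute constant $C$ with the following property. Let $V$ consist
of $G\ge1$ independent Haar random two-qubit gates in any fixed arrangement, and
let $CG\log(2G)\le k\le2^n$. Then there are an exact unitary $k$-design $W$,
with density at most $2$ relative to the Haar measure, and a number $x$ such
that
\begin{equation}
 \Pr[p_{VW}(b)>x]-Q\big((x,1]\big)\ge k^{-CG}.
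\end{equation}
\end{theorem}

Fix $\delta>0$ and a positive number of brickwork layers, for instance the two
layers used in \cite{SH}. For large $n$ and $n^{1+\delta}\le k\le2^n$, the two
theorems show that the worst-case distance is $k^{-\Theta(n)}$. The lower bounds
concern the worst design. They limit every argument that treats the earlier part
of the circuit as a black-box design, but they are not lower bounds for the pure
brickwork ensemble.

The upper bound in \eqref{eq:main} is trivial for $k\le n$. A different argument
shows that two moments already give every inverse-polynomial accuracy.

\begin{theorem}\label{thm:two}
There are absolute constants $c,C>0$ with the following property. Let $V$ be a
Haar layer, let $W$ be any independent random unitary, and put
$\psi=VW\ket{0^n}$. If
\begin{equation}\label{eq:two}
 d^2\,\big\|\E(\psi\psi^\dagger)^{\otimes2}
 -\E_{\rm Haar}(\psi\psi^\dagger)^{\otimes2}\big\|_\infty\le\eps,
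\end{equation}
then $\dtv(P,Q)\le C(\eps^c+e^{-n^c})$.
\end{theorem}

This applies with $\eps=0$ when $W$ is a uniformly random Clifford unitary. It
also applies to the brickwork circuits of \cite{SH} at logarithmic depth. Once
the depth $\ell$ exceeds $\log_{5/4}n+O(1)$, their collision probability is at
most $1+O(n(4/5)^\ell)$ times the Haar value \cite[Theorem~1]{DHB}. By
\cite[Theorem~1]{HHRH}, they are then state $2$-designs with relative error
$O(n(4/5)^\ell)$, which gives \eqref{eq:two}. For fixed $s$, distance
$O(n^{-s})$ is therefore reached at depth $O_s(\log n)$.

We now discuss related work. Besides \cite{SH}, the closest result is due to Hung
\cite{Hung}. It gives TV distance $O(k^{-1/2}+\eps)$ for suitably
$\eps$-approximate designs that are invariant under unitaries on one qubit.
Neither rate improves with the number of gates in the layer. The depth at which
brickwork circuits on an open chain become relative-error designs was reduced to
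$O(nk+\log(1/\eps))$ by Baer and Haah \cite{BH}. Li \cite{Li} showed that it is
$\Theta(k+\log(n/\eps))$ for $2\le k\le3.99^n$. These results convert $k$ into
depth and leave the rate in $k$ unchanged.

Several of our tools are classical. The duality between matching moments and
approximating by polynomials is familiar from the study of limited independence
\cite{Bazzi}. Our lower bound uses the fact that random states have small
overlap with all product states \cite{GFE}. The upper bound in
Theorem~\ref{thm:main} keeps the division into frequency ranges from \cite{SH}
and adds van der Corput differencing \cite{GK}. Theorem~\ref{thm:two} is a fourth
moment theorem in the sense of \cite{NuP,NoP}, and starts from Meckes's version
of Stein's method for eigenfunctions \cite{Meckes}.

\subsection{Technical Overview}

We work with rescaled amplitudes $\sqrt d\,\vev{u|\psi}$, which are nearly
standard complex Gaussians for a Haar state. For $k\le d$, a $k$-design fixes
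their distribution down to a resolution of about $k^{-1/2}$. Both bounds in
\eqref{eq:main} are roughly the $m$-th power of this resolution.

For the lower bound, fix the state $\psi$ entering the last layer. Let
$\Phi(\psi)$ be the probability, over the layer, that the output amplitude
exceeds a threshold $t$ in absolute value. Then $\Phi(\psi)$ is exactly zero
until the largest overlap of $\psi$ with a product state reaches $t$, and grows
at least like an $m$-th power afterwards. Polynomials cannot follow this edge.

\begin{lemma}[Informal version of Lemma~\ref{lem:approx}]
For $Cm\log m\le k\le d$ and a suitable threshold, the $L^1$ distance from $\Phi$
to the polynomials of degree $k$ in $\psi\psi^\dagger$ is at least
$k^{-(m+1)/2}e^{-O(m(\log m+\sqrt{\log k}))}$.
\end{lemma}

Duality turns this into a bounded perturbation of the Haar measure that changes
$\E\Phi$ and preserves the first $k$ moments.

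For the upper bound, we must control the characteristic function at frequencies
$\Xi\gg\sqrt k$, which the moments do not see. We perturb the last layer by an
amount of order $\sqrt k/\Xi$ and apply Cauchy--Schwarz. This replaces the
amplitude by a difference of two nearby amplitudes, whose effective frequency is
again at most $\sqrt k$.

\begin{lemma}[Informal version of Lemma~\ref{lem:smooth}]
Suppose that a random state is invariant under a Haar layer. If its amplitudes
have light tails and nearly the Haar characteristic function up to frequency
$\sqrt\kappa$, then the TV distance is at most about $(Cm/\kappa)^{m/2}$.
\end{lemma}

For a $2$-design, even the low frequencies are not determined by the moments.
Integrating by parts on one random qubit gives a Stein equation whose error is an
average of $n$ terms, and hence has size $n^{-1/2}$. We instead integrate by
parts once in each of $r$ blocks of $w$ qubits. The error terms become averages
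over $w^r$ amplitudes, and two moments are enough to bound them by
$r^{O(r)}w^{-\Omega(r)}$.

Two questions remain open. For $2\le k\le n$ and large $n$, our theorems and
monotonicity in $k$ give $e^{-O(n\log n)}\le\Delta(n,k)\le O(e^{-n^c})$. We do
not know whether $\Delta(n,2)$ is exponentially small. We also do not determine
the constant in the exponent for two or more layers.

\section{Preliminaries}

Logarithms are natural. The letters $C,c$ denote positive absolute constants that
may change between occurrences. We identify $\CC$ with $\RR^2$ and write
$\xi\cdot z=\mathrm{Re}(\bar\xi z)$. For a signed measure, $\|\cdot\|_1$ is the
total variation norm.

\begin{definition}[Porter-Thomas distribution]
As in \cite{SH}, the Porter-Thomas distribution $Q$ is the exact Haar law of
$p_U(b)$. Its density on $[0,1]$ is $(d-1)(1-p)^{d-2}$.
\end{definition}

\begin{definition}[Designs]
A random unitary $U$ is an $\eps$-approximate $k$-design if the channel
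$X\mapsto\E\,U^{\otimes k}XU^{\dagger\otimes k}$ is within $\eps$ of its Haar
value in diamond norm. It is an exact $k$-design if $\eps=0$.
\end{definition}

Multiplying an exact design by an independent unitary gives an exact design.
We use the following standard facts.

\begin{enumerate}
\item[(F1)] For a Haar state, $A=\sqrt d\,\vev{0^n|\psi}$ satisfies
$\E|A|^{2j}\le j!$ and $\Pr[|A|>y]\le e^{-y^2/2}$. Its characteristic function
$\chi(|\xi|)=\E e^{\ii\xi\cdot A}$ satisfies
\begin{equation}\label{eq:chi}
 0\le\chi(s)\le e^{-s^2/4}\qquad\text{for } s^2\le d/4 .
\end{equation}
Indeed, $\chi(s)=\prod_i(1-ds^2/j_i^2)$, where the $j_i$ are the positive zeros
of the Bessel function $J_{d-1}$. They exceed $d-1$ and satisfy
$\sum_i j_i^{-2}=1/(4d)$ \cite[Chapter~XV]{Watson}.

\item[(F2)] For $x$ uniform on the unit sphere of $\RR^N$, we have
$\Pr[|x_1|>y]\le2e^{-Ny^2/2}$ \cite{Ball}.

\item[(F3)] A trigonometric polynomial $T$ of degree at most $N$ satisfies
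Bernstein's inequality $\|T'\|_1\le N\|T\|_1$ on the circle
\cite[Chapter~X]{Zygmund}.

\item[(F4)] There is a function $\varphi$ on $\RR^2$ with
$|\varphi(x)|\le Ce^{-|x|^{2/3}}$ whose Fourier transform equals $1$ for
$|\xi|\le1/2$ and $0$ for $|\xi|\ge1$. One takes the inverse Fourier transform of
a Gevrey cutoff. Also, for each $r\ge1$ there is a smooth
$\vartheta:\RR\to[0,1]$, equal to $1$ on $[0,2]$ and to $0$ on $[4,\infty)$, with
$|\vartheta^{(j)}|\le(Cr)^j$ for $j\le r+1$. For both cutoffs see
\cite[Sections~1.3--1.4]{Hormander}.
\end{enumerate}

\section{Combining the bounds}

In this section we derive the three theorems from the estimates proved in the
rest of the paper.

\begin{proof}[Proof of Theorem~\ref{thm:gates} and of the lower bound in Theorem~\ref{thm:main}]
By Lemma~\ref{lem:regular}, the vector $V^\dagger\ket b$ is $m$-regular in the
sense of Definition~\ref{def:regular}. Here $m$ is as in the introduction for a
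Haar layer, and $m=15G/2$ for a circuit of $G$ two-qubit gates.
Theorem~\ref{thm:design} provides an exact design and a threshold at which the
two tail probabilities differ by at least
\[
 k^{-(m+1)/2}e^{-Cm(\log m+\sqrt{\log k})}.
\]
Since $m\le k$, this is at least $k^{-C'm}$, which proves
Theorem~\ref{thm:gates}. For a Haar layer, the bound $k^{-1/2}\ge2^{-n/2}$ gives
the left side of \eqref{eq:main}.
\end{proof}

For the upper bounds we may take $b=0^n$, because the layer absorbs bit flips. We
also multiply $\psi=U\ket{0^n}$ by an independent uniform phase. The law of
$\psi$ is then invariant under the full unitary group of each gate in the layer,
and in particular under all single-qubit unitaries.

\begin{proof}[Proof of the upper bound in Theorem~\ref{thm:main}]
The bound is trivial for $k<32$. Otherwise, Lemma~\ref{lem:low} verifies the
hypotheses of Lemma~\ref{lem:smooth} with $\kappa=k/4$ and $\eta=e^{-k/4}$. Hence
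\[
 \dtv(P,Q)\le Ck^3\big((4096\,m/k)^{m/2}+e^{-k/8}\big).
\]
The inequality $e^{-y}\le1/y$ with $y=k/(4m)$ gives
$e^{-k/8}\le(4m/k)^{m/2}$. Finally, $k^3\le8^n\le64^{m/2}$ and $m\le3n/2$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:two}]
Let $C_1\ge1$ be the constant in Theorem~\ref{thm:stein}, and put
\[
 L=\min\big\{\log(1/\eps),\,n^{1/(24C_1+2)}\big\}.
\]
It suffices to prove $\dtv(P,Q)\le Ce^{-cL}$, so we may assume that $L$ exceeds a
large absolute constant. Set
\[
 w=\lceil L^{24C_1}\rceil,\qquad r=\lfloor L/\log w\rfloor,\qquad
 m_0=\lfloor L/4096\rfloor .
\]
Then $2\le r\le L$, $m_0+rw\le n$, and $e^{-L}\le w^{-r}\le e^{-L/2}$.

Fix a unit vector $v$ on the first $m_0$ qubits. For $x\in\{0,1\}^{rw}$, let
$a_x=\sqrt d\,\vev{v\otimes x\otimes0|\psi}$. Single-qubit invariance gives
$\E a_x\bar a_y=\delta_{xy}$. The fourth moments for a Haar state are
$d/(d+1)$ times the Gaussian ones. So \eqref{eq:fourth} holds with error
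$\eps+2/d\le3e^{-L}\le w^{-r/3}$. Since $L^{C_1r}\le w^{r/24}$, the error in
Theorem~\ref{thm:stein} is at most
\[
 2w^{r/24}w^{-r/12}+4e^{-L}\le6e^{-L/48}.
\]
The same estimate applies to a Haar state. By the triangle inequality, the
hypotheses of Lemma~\ref{lem:smooth} hold for single-qubit gates on the first
$m_0$ qubits, with $\kappa=L$ and $\eta=12e^{-L/48}$. That lemma gives
$\dtv(P,Q)\le CL^3(2^{-m_0}+e^{-L/96})\le Ce^{-cL}$.
\end{proof}

\section{Lower bound from polynomial approximation}

We need one property of the appended gates: they come close to maximizing any
given overlap with a probability that is not too small.

\begin{definition}[Regular vectors]\label{def:regular}
Let $u$ be a random unit vector in $\CC^d$ with support $\cS$, and put
$\|\phi\|_\cS=\max_{u\in\cS}|\vev{u|\phi}|$. For $m\ge2$, we call $u$
\emph{$m$-regular} if, for all $\phi\in\CC^d$ and $0<\delta\le1$,
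\begin{equation}\label{eq:regular}
 \Pr_u\big[|\vev{u|\phi}|\ge(1-\delta)\|\phi\|_\cS\big]\ge(\delta/B)^m,
 \qquad B=C_*m.
\end{equation}
Here $C_*\ge4$ is the absolute constant of Lemma~\ref{lem:regular}.
\end{definition}

Let $\mathcal P_k$ be the space of functions
$\psi\mapsto\vev{\psi^{\otimes k}|H|\psi^{\otimes k}}$ on the unit sphere, with
$H$ Hermitian. It contains all real-valued polynomials of degree at most $k$ in
$\psi\psi^\dagger$.

\begin{lemma}\label{lem:approx}
There is an absolute constant $C$ with the following property. Let $u$ be
$m$-regular and let $Cm\log m\le k\le d$. Put
\[
 L=16\sqrt{m\log(2B)},\qquad t=L/\sqrt d,\qquad
 \Phi(\psi)=\Pr_u\big[|\vev{u|\psi}|>t\big].
\]
Then every $q\in\mathcal P_k$ satisfies
\begin{equation}\label{eq:approx}
 \E_{\rm Haar}|\Phi-q|\ge k^{-(m+1)/2}e^{-Cm(\log m+\sqrt{\log k})}.
\end{equation}
\end{lemma}

\begin{proof}
We restrict $\Phi$ and $q$ to great circles, locate the edge of $\Phi$ on each,
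and detect it with a finite difference. We may assume $k\ge100L^2$, so that
$t\le1/10$.

\medskip\noindent\emph{Great circles.}
Fix $u_0\in\cS$. Let $\psi'$ be uniform among the unit vectors with
$\mathrm{Re}\vev{u_0|\psi'}=0$. Let $y\in\RR$ be independent of $\psi'$, with
density $c_d(1+y^2)^{-d}$. Then
\[
 \psi(y)=\frac{\psi'+yu_0}{\sqrt{1+y^2}}
\]
is a Haar state. Since $(1+y^2)^d\ge1+dy^2$, we have $c_d\ge\sqrt d/\pi$.

For each $u$, applying (F2) to the real and imaginary parts gives
\[
 \Pr_{\psi'}\big[|\vev{u|\psi'}|>t/4\big]\le4e^{-(2d-1)t^2/64}\le4(2B)^{-4m}.
\]
Together with \eqref{eq:regular} for $\delta=1/2$, this shows that
$\|\psi'\|_\cS>t/2$ has probability at most $4(2B)^{-3m}\le1/2$. From now on, fix
$\psi'$ with $\|\psi'\|_\cS\le t/2$.

\medskip\noindent\emph{The edge.}
The function $N(y)=\|\psi'+yu_0\|_\cS$ is convex and satisfies
$y\le N(y)\le y+t/2$ for $y\ge0$. So the smallest positive solution $y_0$ of
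$N(y)=t\sqrt{1+y^2}$ lies in $[t/2,2t]$, and
\begin{equation}\label{eq:zero}
 \Phi(\psi(y))=0\qquad\text{for }0\le y\le y_0 .
\end{equation}
By convexity, $N$ has slope at least $(N(y_0)-N(0))/y_0\ge1/4$ beyond $y_0$. On
$[0,3t]$, the function $t\sqrt{1+y^2}$ has slope at most $0.03$, and
$\sqrt{1+y^2}\le1.05$. Hence $\|\psi(y_0+s)\|_\cS\ge t+s/5$ for $0<s\le t$. For
such $s$ we have $(1-s/(7t))(t+s/5)>t$, so \eqref{eq:regular} gives
\begin{equation}\label{eq:growth}
 \Phi(\psi(y_0+s))\ge\Big(\frac{s}{7tB}\Big)^m .
\end{equation}

\medskip\noindent\emph{Trigonometric polynomials.}
The function $\tilde q(y)=(1+y^2)^kq(\psi(y))$ is a polynomial of degree at most
$2k$. Substitute $y=\gamma\sin\theta$ with $\gamma=\sqrt{k/(d+k)}$, and note that
\[
 7t\le\sqrt{k/(2d)}\le\gamma\le\sqrt{k/d},\qquad
 (1+y^2)^{-d-k}\ge e^{-k\sin^2\theta}\ge\cos^{2k}\theta .
\]
On the circle, define
\[
 F(\theta)=\Phi(\psi(y))\,(1+y^2)^k\cos^{2k+2}\theta,\qquad
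 T(\theta)=\tilde q(y)\cos^{2k+2}\theta .
\]
Then $0\le F\le1$, and $T$ is a trigonometric polynomial of degree at most
$4k+2\le5k$. Restricting to $|y|\le\gamma$ and changing variables, we get
\begin{equation}\label{eq:circle}
 c_d\int_\RR|\Phi-q|(\psi(y))\,\frac{dy}{(1+y^2)^d}
 \ge\frac{c_d\gamma}{2}\,\|F-T\|_1\ge\frac{\sqrt k}{9}\,\|F-T\|_1 .
\end{equation}

Let $\theta_0=\arcsin(y_0/\gamma)\ge L/(2\sqrt k)$. By \eqref{eq:zero}, $F$
vanishes on $[0,\theta_0]$. Now take $\theta=\theta_0+\sigma$ with
$0<\sigma\le k^{-1/2}$. Then $s=y-y_0$ satisfies
$\gamma\sigma/2\le s\le\gamma\sigma\le t$. Moreover,
$\sin^2\theta\le18L^2/k<1/2$, so $\cos^{2k+2}\theta\ge e^{-72L^2}$. Thus
\eqref{eq:growth} implies
\begin{equation}\label{eq:F}
 F(\theta_0+\sigma)\ge e^{-72L^2}\Big(\frac{\sigma\sqrt k}{20LB}\Big)^m .
\end{equation}

\medskip\noindent\emph{A finite difference.}
Put $\lambda=\sqrt{\log k}$ and $h=e^{-\lambda}/(5k)$. Integrating \eqref{eq:F}
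gives
\begin{equation}\label{eq:I}
 I:=\int_{\theta_0}^{\theta_0+h}F(\theta)\,d\theta
 \ge k^{-1-m/2}e^{-Cm(\log m+\lambda)}\ge k^{-C'm}.
\end{equation}
Choose $M=\lceil C''m\lambda\rceil$, with $C''$ an absolute constant large enough
that $2\pi e^{-\lambda M}\le I/2$. We have $Mh=O(m/k)$ and
$\theta_0\ge\sqrt{m/k}$. So $Mh\le\theta_0$ if the constant in the hypothesis on
$k$ is large enough.

Let $\tau$ be the shift $\tau F(\theta)=F(\theta-h)$. For
$\theta\in[\theta_0,\theta_0+h]$, the points $\theta-h,\dots,\theta-Mh$ all lie
in $[0,\theta_0]$. Therefore $(1-\tau)^MF=F$ on that interval. On the other hand,
(F3) gives
\[
 \|(1-\tau)^MT\|_1\le(5kh)^M\|T\|_1\le e^{-\lambda M}\big(2\pi+\|F-T\|_1\big).
\]
It follows that
\[
 I\le\|(1-\tau)^MF\|_1\le(2^M+1)\|F-T\|_1+I/2,
\]
so $\|F-T\|_1\ge2^{-M-2}I$. Insert this and \eqref{eq:I} into \eqref{eq:circle},
and average over $\psi'$. This proves \eqref{eq:approx}.
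\end{proof}

\begin{theorem}[Designs far from Porter-Thomas]\label{thm:design}
Let $V$ be a random unitary such that $V^\dagger\ket b$ is $m$-regular, and let
$k,t$ be as in Lemma~\ref{lem:approx}. There is an exact unitary $k$-design $W$,
with density at most $2$ relative to the Haar measure, such that
$\Pr[p_{VW}(b)>t^2]-Q((t^2,1])$ is at least the right side of \eqref{eq:approx}.
\end{theorem}

\begin{proof}
Take $u=V^\dagger\ket b$. By the Hahn--Banach theorem, there is a real function
$\beta$ on the sphere with $|\beta|\le1$ that is orthogonal to $\mathcal P_k$ and
satisfies
\[
 \E_{\rm Haar}[\beta\Phi]=\inf_{q\in\mathcal P_k}\E_{\rm Haar}|\Phi-q| .
\]
After averaging over phases, we may assume that $\beta$ depends only on
$\psi\psi^\dagger$. Give $W$ the density $1+\beta(W\ket{0^n})$ on $\SU(d)$. This
is a probability density because $1\in\mathcal P_k$. By construction,
\[
 \Pr[p_{VW}(b)>t^2]-Q((t^2,1])=\E_{\rm Haar}[\beta\Phi].
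\]

It remains to check the design property. The density is invariant under right
multiplication by the stabilizer of the line $\CC\ket{0^n}$. In computing
$\E\,W^{\otimes k}XW^{\dagger\otimes k}$, we may therefore first twirl $X$ over
$\UU(1)\times\UU(d-1)$. By Schur--Weyl duality, the result is a linear
combination of permutations multiplied by projectors $\ket{0^n}\langle0^n|$ on
some of the $k$ copies. Conjugating it by $W^{\otimes k}$ gives a matrix whose
entries are polynomials of degree at most $k$ in $\psi\psi^\dagger$, where
$\psi=W\ket{0^n}$. These entries are orthogonal to $\beta$, so the expectation
equals its Haar value.
\end{proof}

\section{Smoothing by a Haar layer}

Here we show that a Haar layer turns control of low frequencies into control of
the TV distance.

\begin{lemma}\label{lem:smooth}
Let $D\in\{2,4\}$, $G\ge1$ and $m=G(D-1)$. Let $\psi$ be a random state whose law
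is invariant under $\UU(D)^{\otimes G}$ acting on the first $G\log_2D$ qubits.
For a vector $v$ on these qubits, put $A(v)=\sqrt d\,\vev{v\otimes0|\psi}$. Let
$2\le\kappa\le d/4$ and $e^{-\kappa}\le\eta\le1$. Suppose that every unit vector
$v$ satisfies
\begin{equation}\label{eq:hyp}
 \big|\E e^{\ii\xi\cdot A(v)}-\chi(|\xi|)\big|\le\eta
 \quad\text{for }|\xi|^2\le\kappa,
 \qquad\Pr[|A(v)|>\kappa]\le\eta .
\end{equation}
Then the law $P$ of $|\vev{0^n|\psi}|^2$ satisfies
\begin{equation}
 \dtv(P,Q)\le C\kappa^3\eps_0,\qquad
 \eps_0=(1024\,m/\kappa)^{m/2}+\sqrt\eta .
\end{equation}
\end{lemma}

\begin{proof}
Let $A=A(\ket{0})$, let $\mu$ be its law on $\RR^2$, and let $\mu_H$ be the
corresponding Haar law. It suffices to bound $\|\mu-\mu_H\|_1$. A Haar state
satisfies the hypotheses by (F1), so each estimate for $\mu$ below also holds for
$\mu_H$.

With $\varphi$ from (F4), write $\varphi_\Xi(x)=\Xi^2\varphi(\Xi x)$ and
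$\zeta_\Xi=\varphi_{2\Xi}-\varphi_\Xi$. The Fourier transform of $\zeta_1$ is
supported in $1/2\le|\xi|\le2$. Put $\Xi_j=2^j\sqrt\kappa$ and
$J=\lceil3\kappa\rceil$. We treat separately the three parts of
\begin{equation}\label{eq:split}
 \mu=\mu*\varphi_{\Xi_0}+\sum_{j=0}^{J-1}\mu*\zeta_{\Xi_j}
 +(\mu-\mu*\varphi_{\Xi_J}).
\end{equation}
For the first two we use the Cauchy--Schwarz bound
\begin{equation}\label{eq:CS}
 \|F\|_1\le C\kappa^2\|F\|_2+\int_{|x|>2\kappa^2}|F(x)|\,dx .
\end{equation}
Both $|\varphi_{\Xi_0}|$ and $|\zeta_1|$ have integral at most
$Ce^{-\kappa}\le C\eta$ over $|x|>\kappa^2$.

\medskip\noindent\emph{Low frequencies.}
Let $F=(\mu-\mu_H)*\varphi_{\Xi_0}$. Plancherel's theorem and \eqref{eq:hyp} give
$\|F\|_2\le C\sqrt\kappa\,\eta$. The tail bound in \eqref{eq:hyp} shows that the
last term of \eqref{eq:CS} is at most $C\eta$. Hence
$\|F\|_1\le C\kappa^{5/2}\eta$.

\medskip\noindent\emph{Intermediate frequencies.}
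Fix any $\Xi\ge\sqrt\kappa$ and put $\rho=\sqrt\kappa/(4\Xi)\le1/4$. Let
$z\in\CC^m$ have independent coordinates, each uniform in the disc of radius
$\rho/\sqrt m$. Write $z=(z_1,\dots,z_G)$, view each $z_i$ as a vector in $\CC^D$
orthogonal to $\ket0$, and set
\[
 v=\bigotimes_{i=1}^G\frac{\ket0+z_i}{\sqrt{1+|z_i|^2}} .
\]
The coefficient $\alpha=\vev{0|v}$ is at least $1-\rho^2/2$, so
$\|v-\ket0\|\le\rho$. The coordinates of $v$ with exactly one excited factor form
the vector $\alpha z$. Let $z',v',\alpha'$ be an independent copy. The identity
$\alpha(z-z')=(\alpha z-\alpha'z')+(\alpha'-\alpha)z'$ gives the first inequality
in
\begin{equation}\label{eq:bilip}
 \tfrac12|z-z'|\le\|v-v'\|\le2\rho .
\end{equation}

For fixed $\psi$, define $Z=\Xi\,(A(v)-A)$ and
$f_\psi(\xi)=\E_ze^{\ii\xi\cdot Z}$. Let $1/2\le|\xi|\le2$. By \eqref{eq:bilip},
$\Xi|\xi|\,\|v-v'\|\le\sqrt\kappa$, so we can apply \eqref{eq:hyp} in the
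direction of $v-v'$. Using \eqref{eq:chi} as well, we find
\begin{align}
 \E_\psi|f_\psi(\xi)|^2
 &=\E_{z,z'}\E_\psi\,e^{\ii\Xi\xi\cdot A(v-v')}
 \le\eta+\E_{z,z'}e^{-\Xi^2|z-z'|^2/64}\nonumber\\
 &\le\eta+\Big(\frac{m}{\pi\rho^2}\cdot\frac{64\pi}{\Xi^2}\Big)^m\le\eps_0^2 .
 \label{eq:vdc}
\end{align}

By invariance, $A(v)=A+Z/\Xi$ has law $\mu$ for every $z$. Conditioning on $\psi$
therefore gives $|\hat\mu(\Xi\xi)|\le\E_\psi|f_\psi(\xi)|$. As $\Xi$ was
arbitrary,
\begin{equation}\label{eq:sup}
 |\hat\mu(\xi)|\le\eps_0\qquad\text{for all }|\xi|\ge\sqrt\kappa .
\end{equation}
The same conditioning, followed by a translation and a rescaling, gives
\[
 \|\mu*\zeta_\Xi\|_1\le\E_\psi\|F_\psi\|_1,\qquad F_\psi(x)=\E_z\,\zeta_1(x-Z).
\]
The Fourier transform of $F_\psi$ is $\hat\zeta_1f_\psi$. So \eqref{eq:vdc} and
Plancherel's theorem give $\E_\psi\|F_\psi\|_2\le C\eps_0$. For each $z$, the
tail bound in \eqref{eq:hyp} shows that $|Z|\le\Xi\rho\kappa\le\kappa^2$ except
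with probability $\eta$. Now \eqref{eq:CS} yields
\begin{equation}\label{eq:band}
 \|\mu*\zeta_\Xi\|_1\le C\kappa^2\eps_0 ,
\end{equation}
uniformly in $\Xi$.

\medskip\noindent\emph{The remainder.}
As in \cite{SH}, we isolate a single gate. Apply a Haar random element of
$\UU(2)$ to the first qubit, which does not change $\mu$. For fixed $\psi$, the
resulting amplitude is uniform on a disc of some radius $R\ge|A|$. Translating
this uniform measure by $x$ changes it by at most $C\min\{1,|x|/R\}$ in norm.
Since $\int\varphi=1$, for every $y>0$ we have
\[
 \|\mu-\mu*\varphi_{\Xi_J}\|_1\le C\Pr[|A|\le y]+\frac{C}{y\,\Xi_J}.
\]
By \eqref{eq:sup},
\[
 \Pr[|A|\le y]\le e\,\E e^{-|A|^2/y^2}
 =\frac{ey^2}{4\pi}\int_{\RR^2}\hat\mu(\xi)\,e^{-y^2|\xi|^2/4}\,d\xi
 \le C(\kappa y^2+\eps_0).
\]
Taking $y=e^{-\kappa}$ bounds the remainder by $C\eps_0$.

Subtract the decompositions \eqref{eq:split} of $\mu$ and $\mu_H$, and use
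\eqref{eq:band} for each of the $J$ bands. The total is at most
$C\kappa^3\eps_0$.
\end{proof}

\section{Bounds from two moments}

It remains to control low frequencies when only two moments of $\psi\psi^\dagger$
are known. Below, $X_j$ is the Pauli $X$ operator on qubit $j$.

\begin{theorem}\label{thm:stein}
There is an absolute constant $C_1$ with the following property. Let $r,w\ge2$ be
integers, $L\ge r$ and $0\le\eps\le1$. Let $a=(a_x)_{x\in\{0,1\}^{rw}}$ be a
bounded complex random vector whose law is invariant under every
$e^{\ii\theta X_j}$. Suppose that $\E a_x\bar a_y=\delta_{xy}$ and
\begin{equation}\label{eq:fourth}
 \big|\E a_xa_y\bar a_{x'}\bar a_{y'}
 -\delta_{xx'}\delta_{yy'}-\delta_{xy'}\delta_{yx'}\big|\le\eps
\end{equation}
for all indices. Put $\Theta=(w^{-r/3}+\eps)^{1/4}$. Then, for $|\xi|\le L$, both
\[
 \big|\E e^{\ii\xi\cdot a_0}-e^{-|\xi|^2/4}\big|
 \qquad\text{and}\qquad\Pr\big[|a_0|^2>16L\big]
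\]
are at most $L^{C_1r}\Theta+4e^{-L}$.
\end{theorem}

We first set up notation. Split the $rw$ qubits into $r$ blocks of size $w$, and
choose a uniform qubit $j_i$ in block $i$, independently for each $i\in[r]$. For
$S\subseteq[r]$, let $J_S$ be the indicator string of $\{j_i:i\in S\}$, and put
\[
 E_S=\prod_{i\in S}(\ii X_{j_i}),\qquad\text{so that}\qquad
 (E_Sa)_x=\ii^{|S|}a_{x\oplus J_S}.
\]
We write $\E_J$ for the average over the chosen qubits.

Repeated integration by parts will produce products of up to $r+1$ amplitudes,
whose moments we do not control. We handle them with a cutoff in a norm that
dominates the averages of its own shifts. Let $\mathsf W$ be the transition
operator of simple random walk on $\{0,1\}^w$, and define probability
distributions
\[
 \omega_1=(1-1/r)\sum_{s\ge0}r^{-s}\,\mathsf W^s\delta_0,\qquad
 \omega=\omega_1^{\otimes r}.
\]
In this section, vectors carry the real inner product
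$\vev{h,h'}=\E_{x\sim\omega}\mathrm{Re}(\bar h_xh'_x)$ and its norm $\|h\|$. We
have $\omega(0)\ge(1-1/r)^r\ge1/4$ and $\mathsf W\omega_1\le r\omega_1$. Hence
\begin{equation}\label{eq:harnack}
 |a_0|\le2\|a\|,\qquad\E_J\|E_Sa\|^2\le r^{|S|}\|a\|^2 .
\end{equation}

Call a real-multilinear form \emph{simple} if it is a product of factors
$\vev{h_i,h_j}$ and $\vev{u,h_i}$ with $\|u\|\le1$, in which each argument $h_i$
occurs exactly once. The vector $u$ may differ between factors. For a
multilinear form $\mathsf T$, let $\|\mathsf T\|_*$ be the infimum of
$\sum_i|c_i|$ over all expansions $\mathsf T=\sum_ic_i\mathsf T_i$ into simple
forms. This is a norm. We write $\nabla^jF$ for the $j$-th real derivative of
$F$. Finally, $g$ is a vector of independent standard complex Gaussians,
independent of everything else.

\begin{lemma}[Approximate Stein identity]\label{lem:stein}
Let $a$ be as in Theorem~\ref{thm:stein}. Let $F$ be a smooth function such that
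$(1+\|z\|)^{j-1}\|\nabla^jF(z)\|_*\le M$ for all $z$ and all $2\le j\le r+1$. Then
\begin{equation}
 \big|\E\nabla F(a)[a]-\E\nabla^2F(a)[g,g]\big|\le CMr^{2r}\Theta .
\end{equation}
\end{lemma}

\begin{proof}
For a function $H$, put $\cD_iH(a)=\nabla H(a)[\ii X_{j_i}a]$ and
$\cD_S=\prod_{i\in S}\cD_i$. The $\cD_i$ are commuting derivations, and
$\E\cD_iH(a)=0$ by invariance. Also, $\cD_{[r]}(E_{[r]}a)=(-1)^ra$. Integrating
by parts $r$ times and applying the chain rule, we obtain
\begin{equation}\label{eq:ibp}
 \E\nabla F(a)[a]=\sum_\pi\E\,\E_J\,
 \nabla^{|\pi|+1}F(a)\big[E_{[r]}a,\,(E_Sa)_{S\in\pi}\big].
\end{equation}
The sum runs over the set partitions $\pi$ of $[r]$, of which there are at most
$r^r$. We distinguish two cases.

\medskip\noindent\emph{Every part has size at most $2r/3$.}
Then some union $T$ of parts satisfies $r/3\le|T|\le2r/3$. Either one part
already has this size, or we add parts until the size first reaches $r/3$. For
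each $x$, regard $a_{x\oplus J_T\oplus J_{T^c}}$ as an integral kernel in the
variables $J_T$ and $J_{T^c}$, with their uniform probability measures. Let $K_x$
be its operator norm. Bounding $K_x$ by the Schatten $4$-norm and using
\eqref{eq:fourth} gives
\begin{align}
 \E K_x^4&\le\E_{J,J'}\E\big[
 a_{x\oplus J_T\oplus J_{T^c}}\,\bar a_{x\oplus J'_T\oplus J_{T^c}}\,
 a_{x\oplus J'_T\oplus J'_{T^c}}\,\bar a_{x\oplus J_T\oplus J'_{T^c}}\big]
 \nonumber\\
 &\le\Pr[J_T=J'_T]+\Pr[J_{T^c}=J'_{T^c}]+\eps\le2w^{-r/3}+\eps .\label{eq:box}
\end{align}
We claim that for every $a$ and every simple form $\mathsf T$,
\begin{equation}\label{eq:simple}
 \big|\E_J\mathsf T[E_{[r]}a,(E_Sa)_{S\in\pi}]\big|
 \le\big(\E_{x\sim\omega}K_x^2\big)^{1/2}
 \prod_{S\in\pi}\big(\E_J\|E_Sa\|^2\big)^{1/2}.
\end{equation}
To see this, write each inner product in $\mathsf T$ as an average over its own
index $x\sim\omega$. Write each real part as the mean of a number and its
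conjugate. For fixed indices, each resulting term is the kernel or its conjugate,
times a function of $J_T$, times a function of $J_{T^c}$. Its average over $J$ is
at most $K_x$ times the $L^2$ norms of these two functions. The norms factor over
the parts of $\pi$, because the $J_S$ are independent. Each index now occurs in
exactly two factors, and Cauchy--Schwarz in each index proves \eqref{eq:simple}.

By \eqref{eq:harnack}, the product in \eqref{eq:simple} is at most
$r^{r/2}\|a\|^{|\pi|}$. The hypothesis on $F$ absorbs this power of $\|a\|$. By
\eqref{eq:box}, the term of $\pi$ in \eqref{eq:ibp} has absolute value at most
$CMr^{r/2}\Theta$.

\medskip\noindent\emph{One part $S_0$ has size greater than $2r/3$.}
Put $R=[r]\setminus S_0$. Only two arguments in \eqref{eq:ibp} depend on
$J_{S_0}$, namely $E_RE_{S_0}a$ and $E_{S_0}a$. We show that they can be replaced
by $E_Rg$ and $g$. Up to sign, the second moments of $E_{S_0}a$ over $J_{S_0}$
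differ from those of $g$ by
\[
 \Gamma(x,y)=\E_J\,a_{x\oplus J_{S_0}}\bar a_{y\oplus J_{S_0}}-\delta_{xy},
 \qquad
 \Gamma'(x,y)=\E_J\,a_{x\oplus J_{S_0}}a_{y\oplus J_{S_0}} .
\]
Expanding the squares and using \eqref{eq:fourth}, we get, for all $x,y$,
\[
 \E|\Gamma(x,y)|^2\le w^{-|S_0|}+\eps,\qquad
 \E|\Gamma'(x,y)|^2\le2w^{-|S_0|}+\eps .
\]
Define $\mathsf e\ge0$, a function of $a$ and $J_R$, by
\[
 \mathsf e^2=\E_{x,y\sim\omega}\big[|\Gamma(x\oplus J_R,x)|^2
 +|\Gamma(x\oplus J_R,y)|^2+|\Gamma'(x\oplus J_R,y)|^2\big].
\]
Then $\E\,\E_J\mathsf e^2\le4w^{-2r/3}+3\eps\le C\Theta^2$.

Fix $a$ and $J_R$. As a function of the two distinguished arguments, a simple
form is a multiple of $\vev{h,h'}$ or of $\vev{u,h}\vev{u',h'}$, with
$\|u\|,\|u'\|\le1$. The multiple has absolute value at most
$\prod_{S\in\pi,\,S\ne S_0}\|E_Sa\|$. For either bilinear form, Cauchy--Schwarz
shows that the replacement changes its average by at most $\mathsf e$. Now
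average over $J_R$, using Cauchy--Schwarz, independence and \eqref{eq:harnack}.
The change is at most $(\E_J\mathsf e^2)^{1/2}r^{r/2}\|a\|^{|\pi|-1}$. So the
replacement changes the term of $\pi$ in \eqref{eq:ibp} by at most
$CMr^{r/2}\Theta$.

Finally, sum the replaced terms over all $\pi$ that contain a given $S_0$. These
correspond to the partitions of $R$, so the chain rule identifies their sum as
\[
 \E\,\E_J\,\cD_R\big(\nabla^2F(\cdot)[E_Rg,g]\big)(a).
\]
If $R\neq\emptyset$, this is zero by invariance. If $R=\emptyset$, it equals
$\E\nabla^2F(a)[g,g]$. Adding the errors over all partitions proves the lemma.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:stein}]
With $\vartheta$ from (F4), let
\[
 F(z)=\vartheta(\|z\|^2/L)\,e^{\ii\xi\cdot z_0}.
\]
This function is supported in $\|z\|\le2\sqrt L$. By \eqref{eq:harnack}, we can
write $\xi\cdot z_0=\vev{u,z}$ with $\|u\|\le2L$. Each differentiation acts on
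$\vartheta$, on the exponential, or on a factor $\vev{z,h}$ created earlier. So
$\nabla^jF$ is a sum of at most $(j+2)^j$ multiples of simple forms. For
$j\le r+1$, each coefficient is at most $(CrL)^j$ in absolute value. Since
$2\le r\le L$, this gives $\|\nabla^jF\|_*\le L^{Cr}$.

For $0\le\alpha\le1$, put $F_\alpha(z)=\E_gF(\alpha z+\sqrt{1-\alpha^2}\,g)$.
Gaussian integration by parts gives, for $0<\alpha<1$,
\begin{equation}\label{eq:interp}
 \frac{d}{d\alpha}\E F_\alpha(a)
 =\frac1\alpha\Big(\E\nabla F_\alpha(a)[a]-\E\nabla^2F_\alpha(a)[g,g]\Big).
\end{equation}
The integrand defining $\nabla^jF_\alpha(z)$ carries a factor $\alpha^j$, and it
vanishes unless $\alpha\|z\|\le2\sqrt L+\|g\|$. Jensen's inequality gives
$\E\|g\|^{2r}\le r!$. For $2\le j\le r+1$ we therefore have
\[
 (1+\|z\|)^{j-1}\|\nabla^jF_\alpha(z)\|_*
 \le\alpha L^{Cr}\,\E\big(1+2\sqrt L+\|g\|\big)^r\le\alpha L^{C'r}.
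\]
Apply Lemma~\ref{lem:stein} to \eqref{eq:interp} and integrate over $\alpha$. For
a suitable $C_1$, this gives
\begin{equation}\label{eq:compare}
 |\E F(a)-\E F(g)|\le\tfrac12L^{C_1r}\Theta .
\end{equation}

We now remove the cutoff. Jensen's inequality also gives
$\E e^{\|g\|^2/2}\le2$, so $\Pr[\|g\|^2>2L]\le2e^{-L}$. The case $\xi=0$ of
\eqref{eq:compare} then shows that
\[
 \E\big[1-\vartheta(\|a\|^2/L)\big]\le\tfrac12L^{C_1r}\Theta+2e^{-L}.
\]
By \eqref{eq:harnack}, the left side is at least $\Pr[|a_0|^2>16L]$. Adding the
two cutoff errors to \eqref{eq:compare} proves the bound on the characteristic
function.
\end{proof}

\section*{Statement of AI Use}
This paper, including its proofs, was produced by an AI system.

\appendix

\section{Low frequencies of a design}

The following is the standard Taylor estimate, which is also used in \cite{SH}.

\begin{lemma}\label{lem:low}
Let $32\le k\le d$, let $U$ be a $d^{-k}$-approximate $k$-design, and let $\psi$
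be $U\ket{0^n}$ times an independent uniform phase. For every unit vector
$v\in\CC^d$, the amplitude $A=\sqrt d\,\vev{v|\psi}$ satisfies \eqref{eq:hyp}
with $\kappa=k/4$ and $\eta=e^{-k/4}$.
\end{lemma}

\begin{proof}
For $j\le k$, the moment $\E|A|^{2j}$ differs from its Haar value by at most
$d^{j-k}\le k^{j-k}$. Average the Taylor expansion of $\cos(\xi\cdot A)$ over the
phase. This gives $\sum_{j<k}(-|\xi|^2|A|^2/4)^j/(j!)^2$, with a remainder of at
most $(|\xi|^2|A|^2/4)^k/(k!)^2$. For $|\xi|^2\le k/4$, it follows that
\begin{align*}
 \big|\E e^{\ii\xi\cdot A}-\chi(|\xi|)\big|
 &\le k^{-k}\sum_{j<k}\frac{(k/4)^{2j}}{(j!)^2}
 +\Big(\frac{k}{16}\Big)^k\frac{2\,k!+1}{(k!)^2}\\
 &\le k^{-k}e^{k/2}+3(e/16)^k\le e^{-k/4}.
\end{align*}
Markov's inequality gives
$\Pr[|A|>k/4]\le(k!+1)(16/k^2)^k\le(16/k)^k\le e^{-k/4}$.
\end{proof}

\section{Volume near a maximizer}

\begin{lemma}\label{lem:regular}
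There is an absolute constant $C_*$ for which the following holds. If $V$ is a
Haar layer of $G$ gates of dimension $D$ on $n\ge2$ qubits, then
$u=V^\dagger\ket b$ is $m$-regular with $m=G(D-1)$. If $V$ is any circuit of $G$
independent Haar random two-qubit gates, then $u$ is $m$-regular with $m=15G/2$.
\end{lemma}

\begin{proof}
Fix $\phi$ and $\delta$. In each case we find an event $\mathcal A$ such that
\begin{equation}\label{eq:event}
 \E\big[\,|\vev{u|\phi}|\;\big|\;\mathcal A\big]\ge(1-\delta/2)\|\phi\|_\cS .
\end{equation}
The variable $\|\phi\|_\cS-|\vev{u|\phi}|$ is nonnegative. Markov's inequality
then shows that the probability in \eqref{eq:regular} is at least
$\Pr[\mathcal A]/2$.

For a Haar layer, $u$ is a product of independent uniform unit vectors
$u_i\in\CC^D$. Let $u^*=\bigotimes_iu_i^*$ maximize the overlap with $\phi$. Up
to a phase, $u_i=\sqrt{1-s_i}\,u_i^*+\sqrt{s_i}\,u_i^\perp$. Here $u_i^\perp$ is
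uniform among the unit vectors orthogonal to $u_i^*$, it is independent of $s_i$,
and $\Pr[s_i\le s]=s^{D-1}$. Let $\mathcal A$ be the event that every $s_i$ is at
most $\delta/(2G)$. It has probability $(\delta/(2G))^m$. Given the $s_i$, the
product of these representatives has mean $\prod_i\sqrt{1-s_i}\;u^*$. On
$\mathcal A$ the coefficient is at least $1-\delta/2$, so Jensen's inequality
gives \eqref{eq:event}.

For a general circuit, let $V_1^*,\dots,V_G^*$ be maximizing gates, and write the
random gates as $V_i^*N_i$. Let $\mathcal A$ be the event that
$\|N_i-I\|_\infty^2\le\delta/G$ for all $i$. Since $\SU(4)$ has dimension $15$,
we have $\Pr[\mathcal A]\ge(c\delta/G)^{15G/2}$. Given $\mathcal A$, the $N_i$
are independent, and their law is invariant under conjugation and inversion. So
their mean is $\gamma I$ for a real number $\gamma$. The identity
$\cos\theta=1-|e^{\ii\theta}-1|^2/2$ shows that $\gamma\ge1-\delta/(2G)$. The
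amplitude $\vev{b|V|\phi}$ is linear in each gate, so its conditional mean has
absolute value $\gamma^G\|\phi\|_\cS$. This gives \eqref{eq:event}.

In both cases $\Pr[\mathcal A]/2\ge(\delta/(C_*m))^m$ for a large enough $C_*$.
\end{proof}

\end{document}
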